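# Optimal Makespan and Number of Processors for Task Graphs Generated by Random Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random orders method builds a task graph by intersecting $K$ random permutations of $n$ tasks. Experiments show that these graphs discriminate between scheduling heuristics, but they do not show how far the heuristics are from the optimum. We determine the optimal makespan to first order as $n\to\infty$, for unit tasks without communication, for every fixed $K\ge2$ and for all numbers of identical processors. For each fixed $\varepsilon>0$, a randomized linear-time algorithm approaches it within a factor $1+\varepsilon$ in expectation on almost all instances. We also determine how many processors are needed to finish in exactly the length of the graph. This number is asymptotic to $\rho_K$ times the mean parallelism, where $\rho_2\approx1.122$, $\rho_K<e/(e-2)$ and $\rho_K\to e/(e-2)$ as $K\to\infty$. In contrast, the MinMin heuristic, with ties broken by a queue or at random, needs a factor of order at least $\sqrt K$. The proofs rely on a concavity property of the joint distribution of depths and upward ranks.

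## 1 Introduction

A random instance is more informative when its optimum is known, because heuristics can then be compared with the optimum and not only with each other. Canon, El Sayah and Héam [CESH19] compare four generators of Directed Acyclic Graphs (DAGs) for the problem $P|p_j=1,prec|C_{\max}$. In their experiments, one generator stands out: the random orders method leads to a different performance for each heuristic they test. This raises two questions. What is the optimal makespan of these instances? Does the gap between heuristics and the optimum persist on large instances?

Consider a DAG with $n$ tasks and length $L$, scheduled on $m$ processors, and let $\rho=mL/n$ be the ratio of $m$ to the mean parallelism $n/L$. Classic bounds place the optimal makespan between $\max(1,1/\rho)L$ and $(1+1/\rho)L$, which leaves a factor of up to 2. For random orders with a fixed number $K\ge2$ of permutations, we show that it is asymptotic to $T_K(\rho)L$ for an explicit function $T_K$. A simple lower bound is therefore asymptotically tight, and a randomized linear-time algorithm gets within any fixed factor $1+\varepsilon$ of it in expectation.

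We then study the least number of processors that allows a makespan of exactly $L$. It is asymptotic to $\rho_Kn/L$, with $\rho_K<3.79$ for every $K$. For $K=2$, the mean parallelism is about $0.5\sqrt n$ and the required number of processors is about $0.561\sqrt n$. Two natural implementations of MinMin need at least $(2/e-o(1))\sqrt n\approx0.736\sqrt n$ processors, and they lose a constant factor on the makespan between these two values.

Section 2 discusses related work and Section 3 gives the definitions. Section 4 states the results on optimal schedules. Section 5 solves a continuous version of the problem, and Section 6 turns its solution into schedules. Section 7 evaluates MinMin. The remaining computations and probabilistic estimates are in the appendices.

## 2 Related Work

### 2.1 Random Orders

Random orders were introduced by Winkler [Win85]. They are used as task graphs in [CMP+10] and [CESH19], where heuristics are compared empirically. Their length is determined in [BW88], and in [LS77, VK77] for $K=2$. Brightwell [Bri92] gives the order of magnitude of their width. Calder, Esedoḡlu and Hero [CEH14] obtain the limit of the depth of each task, which describes the earliest schedule on unlimited processors. We use these results. To the best of our knowledge, neither the optimal makespan with a processor constraint nor the required number of processors has been determined to first order, even for $K=2$.

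### 2.2 Scheduling with Unit Costs

The problem is NP-hard [Ull75], and NP-hard to approximate within a factor less than $4/3$ [LRK78]. Any greedy schedule is a 2-approximation [Gra66]. Polynomial algorithms exist for in-trees [Hu61] and interval orders [PY79]. Recent exact algorithms for arbitrary DAGs take subexponential time [NSW23] or concern three processors [Ope26], whereas the nontrivial regime here has $\Theta(n^{1-1/K})$ processors. Schulz and Uhan [SU11] prove near-optimality results for almost all instances of a different problem, with one machine and weighted completion times.

Our lower bound is a special case of the bounds of Fernández and Bussell [FB73], which extend that of Hu [Hu61]. The upper bound borrows two ideas. The first is Hu's rule of running the highest tasks first, which we apply from the middle of the DAG towards both ends. The second is the use of random delays to spread a load, as in [LMR94]. Hu's argument needs a tree structure, which random orders lack. Lemma 6 provides a substitute for it.

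## 3 Background

### 3.1 Directed Acyclic Graphs

Let $D$ be a DAG with $n$ tasks. We write $u\prec v$ if there is a path from $u$ to $v\neq u$. The *length* $L$ is the largest size of a chain, and the *width* is the largest size of an antichain. The *depth* $d(v)$ is the largest size of a chain ending at $v$. The *upward rank* $h(v)$ is the largest size of a chain starting at $v$. Thus $d(v)+h(v)\le L+1$. The *reversal* $D^R$ is obtained by reversing all edges, which exchanges $d$ and $h$.

We associate with each task the point
$$(s_v,t_v)=\Big(\frac{d(v)+h(v)-1}{2L},\ \frac{d(v)-h(v)}{2L}\Big)$$
of the triangle $\mathcal T=\{(s,t):|t|\le s\le1/2\}$. The *profile* of $D$ is the empirical distribution of these points. Tasks on a critical path have $s_v=1/2$. If $u\prec v$, then $d(v)\ge d(u)+1$ and $h(v)\le h(u)-1$. Hence
$$t_v-t_u\ \ge\ |s_v-s_u|+1/L. \tag{1}$$

### 3.2 Scheduling

A *schedule* on $m$ processors assigns a step $S(v)\in\{1,2,\dots\}$ to each task, with $S(u)<S(v)$ whenever $u\prec v$ and with at most $m$ tasks per step. Its *makespan* is $\max_vS(v)$. We denote the minimum makespan by $\mathrm{OPT}(D,m)$, and the least $m$ such that $\mathrm{OPT}(D,m)=L$ by $m^*(D)$.

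A task is *ready* if it is not yet executed and all its predecessors are complete. A *greedy* schedule executes as many ready tasks as possible at each step. Its makespan is at most $n/m+L$ [Gra66].

Let $N_i$ be the number of tasks with $d(v)>i$ and $h(v)>i$. None of them can run in the first $i$ steps or in the last $i$ steps. Therefore
$$\mathrm{OPT}(D,m)\ \ge\ \mathrm{LB}(D,m):=\max\Big(L,\ \max_{i\ge0:\,N_i>0}\big(2i+N_i/m\big)\Big).$$

### 3.3 Random Orders

Let $X_1,\dots,X_n$ be independent uniform points of $(0,1)^K$. The DAG $D_{n,K}$ has $u\prec v$ if and only if $X_u$ is smaller than $X_v$ in every coordinate. This is the intersection of $K$ independent uniform permutations. Throughout, $K\ge2$ is fixed, and *with high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$. Set
$$A(x)=\Big(\prod_{i=1}^Kx_i\Big)^{1/K},\qquad B(x)=\Big(\prod_{i=1}^K(1-x_i)\Big)^{1/K}.$$

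**Lemma 1** (known results). *The following hold for $D_{n,K}$.*

1. *$L/n^{1/K}$ converges in probability to a constant $\kappa_K>0$ [BW88], and $\kappa_2=2$ [LS77, VK77].*
2. *$\max_v|d(v)/L-A(X_v)|\to0$ and $\max_v|h(v)/L-B(X_v)|\to0$ in probability [CEH14, Theorem 1 and Equation (1.6)].*
3. *W.h.p., the width is at most $4Kn^{1-1/K}$ [Bri92].*

We also write $A$ and $B$ for the values of these functions at a uniform point. By Lemma 1 and the law of large numbers, the profile converges weakly, in probability, to the law $\mu$ of
$$(s,t)=\Big(\frac{A+B}2,\ \frac{A-B}2\Big).$$

The inequality of arithmetic and geometric means gives $A+B\le1$, with equality only on the diagonal of the cube. The law $\mu$ is symmetric under $t\mapsto-t$. It has a density, because the gradients of $A$ and $B$ are linearly independent off the diagonal. Its support is all of $\mathcal T$, because $B$ takes every value of $(0,1-\alpha]$ on the set $\{A=\alpha\}$.

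Finally, $-K\ln A$ has a Gamma distribution. The density of $A$ and its maximum are thus
$$g(\alpha)=\frac{K^K}{(K-1)!}\Big(\alpha\ln\frac1\alpha\Big)^{K-1},\qquad g_K=g(1/e)=\frac{K^Ke^{1-K}}{(K-1)!}.$$
One has $g_2=4/e$, and $g_K\sim e\sqrt{K/(2\pi)}$ as $K\to\infty$.

## 4 Optimal Makespan and Number of Processors

For $0\le a\le1/2$, let $F(a)=\mathbb P(A\ge a,\ B\ge a)$. This function is continuous, with $F(0)=1$ and $F(1/2)=0$. Define
$$T_K(\rho)=\max_{0\le a\le1/2}\Big(2a+\frac{F(a)}\rho\Big),\qquad \rho_K=\sup_{0\le a<1/2}\frac{F(a)}{1-2a}.$$
Then $T_K(\rho)\ge\max(1,1/\rho)$, and $T_K(\rho)=1$ if and only if $\rho\ge\rho_K$.

**Theorem 2.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. There is a randomized linear-time scheduling algorithm, with makespan denoted $\mathrm{ALG}$, such that the following holds w.h.p. for $D=D_{n,K}$. For all $m\ge1$, with $\rho=mL/n$,*
$$(1-\varepsilon)\,T_K(\rho)L\ \le\ \mathrm{LB}(D,m)\ \le\ \mathrm{OPT}(D,m)\ \le\ \mathbb E\,\mathrm{ALG}(D,m)\ \le\ (1+\varepsilon)\,T_K(\rho)L .$$

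The expectation is over the choices of the algorithm. The algorithm reads only the DAG and $m$, and does not need the permutations. It stores finitely many real constants that depend on $K$ and $\varepsilon$. Linear time refers to the number of vertices and edges, with unit cost for arithmetic operations and random draws.

The next result concerns a makespan of exactly $L$, with no error term.

**Theorem 3.** *For every fixed $K\ge2$, $\ \dfrac{m^*(D_{n,K})}{n/L}\to\rho_K$ in probability.*

The constants are evaluated in Appendix A.

**Proposition 4.**

1. *For every $K\ge2$, $\rho_K<g_K$ and $\rho_K<e/(e-2)$. Moreover, $\rho_K\to e/(e-2)$ as $K\to\infty$.*
2. *Let $w_0\approx1.879$ be the unique positive root of $\frac{\sinh w}w+\frac1{\cosh w}=2$. Then $\rho_2=2w_0/\cosh w_0\approx1.122$. For $\rho\le\rho_2$,*
$$T_2(\rho)=\frac12\Big(\frac{\sinh w}{w}+\frac1{\cosh w}\Big),\quad\text{where $w$ is the larger root of }\frac{2w}{\cosh w}=\rho .$$

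## 5 Analysis of the Limit Profile

### 5.1 Concavity

We use Brunn's theorem, a consequence of the Brunn–Minkowski inequality (see [Gar02]). It states that if $\mathcal C\subset\mathbb R^k\times\mathbb R^j$ is convex with bounded sections $\mathcal C_y$, then $y\mapsto\mathrm{vol}_j(\mathcal C_y)^{1/j}$ is concave on the set where $\mathcal C_y\ne\emptyset$.

The key is a change of variables that preserves volume up to a constant, makes $A$ linear and keeps $B$ concave. For $\alpha>0$ and $z\in\mathbb R^{K-1}$, set $z_K=-(z_1+\dots+z_{K-1})$ and
$$x_i(\alpha,z)=\alpha\exp(z_i/\alpha),\qquad1\le i\le K.$$
This map is a diffeomorphism onto $(0,\infty)^K$, and $A(x(\alpha,z))=\alpha$. With $y=z/\alpha$, one has $dx=K\alpha^{K-1}d\alpha\,dy=K\,d\alpha\,dz$. For $\alpha,\beta>0$, define
$$Q(\alpha,\beta)=K\,\mathrm{vol}\{z:\ x(\alpha,z)\in(0,1)^K,\ B(x(\alpha,z))\ge\beta\}.$$
This quantity is zero when $\alpha+\beta\ge1$. For every measurable function $r$ with values in $(0,\infty]$, the change of variables and the symmetry $x\mapsto1-x$ give
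$$\mathbb P(B\ge r(A))=\mathbb P(A\ge r(B))=\int_0^1Q(\alpha,r(\alpha))\,d\alpha, \tag{2}$$
where $Q(\alpha,\infty)=0$.

**Lemma 5.** *If $0<\delta<\alpha\le\beta$, then $Q(\alpha-\delta,\beta+\delta)\le Q(\alpha,\beta)$.*

*Proof.* Let $\Delta=\{\alpha,\beta>0,\ \alpha+\beta<1\}$. We may assume that $(\alpha,\beta)\in\Delta$, since otherwise both sides are zero.

Each $x_i(\alpha,z)$ is the perspective of an exponential, so it is jointly convex in $(\alpha,z)$. The function $B$ is concave and non-increasing in each coordinate. Hence the set of triples $(\alpha,\beta,z)$ with $\alpha,\beta>0$, all $x_i(\alpha,z)<1$ and $B(x(\alpha,z))\ge\beta$ is convex. Its sections over $\Delta$ are bounded and contain $z=0$. By Brunn's theorem, $Q^{1/(K-1)}$ is concave on $\Delta$. In particular, $Q$ is continuous there.

Let $V(\alpha,\beta)=\mathbb P(A\ge\alpha,\ B\ge\beta)$. Since $A$ and $B$ are concave functions of $x$, Brunn's theorem also shows that $V^{1/K}$ is concave on $\Delta$. By (2) and symmetry, $V$ is continuously differentiable on $\Delta$, with
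$$\partial_\alpha V(\alpha,\beta)=-Q(\alpha,\beta),\qquad\partial_\beta V(\alpha,\beta)=-Q(\beta,\alpha). \tag{3}$$
On each segment where $\alpha+\beta$ is constant, $V^{1/K}$ is concave and symmetric about the midpoint. It is therefore non-decreasing in $\alpha$ as long as $\alpha\le\beta$. By (3), this means that $Q(\alpha,\beta)\le Q(\beta,\alpha)$ whenever $\alpha\le\beta$.

The point $(\alpha,\beta)$ lies between $(\alpha-\delta,\beta+\delta)$ and $(\beta+\delta,\alpha-\delta)$. By concavity, $Q(\alpha,\beta)$ is at least the smaller of the values of $Q$ at these two points. We have just shown that the smaller value is the first one. ∎

### 5.2 Fluid Schedules

A *front* is a 1-Lipschitz function $\gamma:\mathbb R\to[0,\infty)$. It represents a state in which the points with $t\le\gamma(s)$ have been executed. Since $s-t$ is the normalized upward rank, the remaining work of rank at least $a$ is
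$$R(\gamma,a)=\mu\{(s,t):\ t>\gamma(s),\ s-t\ge a\}.$$

**Lemma 6.** *For every front $\gamma$, every $a\ge0$ and every $\delta>0$, one has $R(\gamma+\delta,a)\le R(\gamma,a+\delta)$.*

*Proof.* Use the coordinates $\alpha=s+t$ and $\beta=s-t$, in which $\mu$ is the law of $(A,B)$. Because $\gamma$ is 1-Lipschitz, $t-\gamma(\beta+t)$ is non-decreasing in $t$ for fixed $\beta$. The set $\{t>\gamma(s)\}$ thus has the form $\{\alpha>r(\beta)\}$, where $r$ may be infinite. Since $\gamma\ge0$, we have $r(\beta)\ge\beta$. Replacing $\gamma$ by $\gamma+\delta$ translates this set by $(\delta,-\delta)$ in the coordinates $(\alpha,\beta)$. By (2) and Lemma 5,
$$R(\gamma+\delta,a)=\int_{a+\delta}^\infty Q(\beta-\delta,\ r(\beta)+\delta)\,d\beta\ \le\int_{a+\delta}^\infty Q(\beta,r(\beta))\,d\beta=R(\gamma,a+\delta).\qquad∎$$

We now schedule the second half of the profile. Consider parameters $b\in(0,1/2]$, $\rho>0$ and $H>0$ such that
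$$a+\frac{F(a)}{2\rho}\le H\qquad\text{for all }a\in[0,b], \tag{4}$$
and start from the front $\gamma_0(s)=\max(0,s-b)$. Theorem 2 uses $b=1/2$. Theorem 3 uses a slightly smaller $b$, which sets aside the tasks near the middle of a critical path.

**Proposition 7.** *Assume (4), let $J\ge1$ be an integer and let $\delta=H/J$. There are fronts $\gamma_1,\dots,\gamma_J$ such that, for $0\le j<J$,*
$$\gamma_j\le\gamma_{j+1}\le\gamma_j+\delta,\qquad\mu\{\gamma_j(s)<t\le\gamma_{j+1}(s)\}\le\rho\delta,$$
*and $\gamma_J(s)\ge s$ on $[0,1/2]$. All these fronts are piecewise linear with finitely many pieces.*

*Proof.* We maintain the invariant
$$R(\gamma_j,a)\le\rho\,(H-j\delta-a)_+\qquad\text{for all }a\ge0. \tag{5}$$
For $j=0$, the left side is zero when $a\ge b$. When $a<b$, it is at most $\mathbb P(A>B\ge a)=F(a)/2$, and (4) applies.

Given $\gamma_j$, let $E_y=\{\gamma_j(s)<t\le\gamma_j(s)+\delta,\ s-t\ge y\}$ for $y\ge0$. The function $y\mapsto\mu(E_y)$ is continuous and non-increasing, and it vanishes at $1/2$. Take the least $y\ge0$ with $\mu(E_y)\le\rho\delta$, and set
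$$\gamma_{j+1}(s)=\min\big(\gamma_j(s)+\delta,\ \max(\gamma_j(s),\ s-y)\big).$$
This is a front, and the region between $\gamma_j$ and $\gamma_{j+1}$ is $E_y$. There are two cases.

- If $a\ge y$, then $R(\gamma_{j+1},a)=R(\gamma_j+\delta,a)\le R(\gamma_j,a+\delta)$ by Lemma 6.
- If $0\le a<y$, then $\mu(E_y)=\rho\delta$ by minimality of $y$, and $R(\gamma_{j+1},a)=R(\gamma_j,a)-\rho\delta$.

In both cases, (5) holds for $j+1$.

Finally, (5) gives $R(\gamma_J,0)=0$. The open set $\{t>\gamma_J(s)\}$ is therefore disjoint from the support $\mathcal T$ of $\mu$. ∎

## 6 Construction of the Schedules

### 6.1 Randomized Rounding

The convergence of the profile controls the number of tasks in a window of $\delta L$ steps. It says nothing about a single step, and a schedule that follows the fronts could alternate between overloaded and underloaded steps. Appendix B removes this difficulty by perturbing the fronts at random.

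Let $W_b$ be the set of tasks with $t_v\ge\gamma_0(s_v)$. By (1), every successor of a task of $W_b$ is in $W_b$.

**Proposition 8.** *Assume (4) and let $\zeta\in(0,1)$. There is a randomized linear-time algorithm such that the following holds w.h.p. for $D_{n,K}$. For every $m\ge(1+\zeta)\rho n/L$, it returns a schedule $S$ of $W_b$ on $m$ processors with expected makespan at most $(H+\zeta)L$. Moreover, for every outcome,*
$$S(v)\ge L\,(t_v-\gamma_0(s_v))+1\qquad\text{for all }v\in W_b. \tag{6}$$

The reversal of $D_{n,K}$ has the same distribution as $D_{n,K}$, so the proposition applies to it as well.

### 6.2 Optimal Makespan

*Proof of Theorem 2.* We start with the lower bound. By Lemma 1 and the Glivenko–Cantelli theorem, $N_{\lfloor aL\rfloor}/n\to F(a)$ in probability, uniformly in $a\in[0,1/2]$. Write $T=T_K(\rho)$, and let $a$ attain the maximum that defines $T$.

If $F(a)/\rho\le\varepsilon T/2$, then $(1-\varepsilon/2)T\le2a\le1$, and the bound $\mathrm{LB}\ge L$ suffices. Otherwise, $F(a)>\varepsilon\rho T/2\ge\varepsilon/2$. W.h.p., $N_{\lfloor aL\rfloor}\ge(1-\varepsilon/2)nF(a)$ for all $a$ with $F(a)\ge\varepsilon/2$. Then
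$$\mathrm{LB}\ge2aL-2+(1-\varepsilon/2)LF(a)/\rho\ge(1-\varepsilon)TL .$$

We turn to the upper bound. If $\rho\le\varepsilon$ or $\rho\ge1/\varepsilon$, the algorithm returns a greedy schedule. Its makespan is at most
$$(1+1/\rho)L\le(1+\varepsilon)\max(1,1/\rho)L\le(1+\varepsilon)TL.$$

Otherwise, set $\zeta=\varepsilon/5$, and let $\rho'$ be the largest integer power of $1+\zeta$ with $(1+\zeta)\rho'\le\rho$. Only finitely many values of $\rho'$ can occur, and $T_K(\rho')\le(1+\zeta)^2T$. Condition (4) holds with the parameters $b=1/2$, $\rho'$ and $H=T_K(\rho')/2$.

Proposition 8 schedules the tasks with $d(v)\ge h(v)$. Applied to $D^R$ and read backwards in time, it also schedules the tasks with $d(v)<h(v)$. The latter set is closed under taking predecessors, so we execute it first. The expected total makespan is at most
$$(T_K(\rho')+2\zeta)L\le\big((1+\zeta)^2+2\zeta\big)TL\le(1+\varepsilon)TL.\qquad∎$$

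### 6.3 Optimal Number of Processors

To reach a makespan of exactly $L$, we must never delay a critical task. We give the nearly critical tasks their own processors, and the next lemma shows that few are needed.

**Lemma 9.** *For every $\zeta>0$, there is $b\in(0,1/2)$ such that w.h.p. every antichain of tasks with $s_v>b$ has size at most $\zeta n/L$.*

*Proof.* Fix an integer $M\ge3$. On the closed cube, $A+B$ reaches its maximum 1 only on the diagonal. By compactness and Lemma 1, there is $b<1/2$ with the following property: w.h.p., for every task with $s_v>b$, the coordinates of $X_v$ span an interval of length at most $1/M$.

Two tasks whose intervals are disjoint are comparable. The intervals of an antichain therefore intersect pairwise, so they have a common point. The antichain is thus contained in one of the cubes $[j/M,(j+3)/M]^K$ with $0\le j\le M-3$.

Each of these cubes contains a random order on $(1+o(1))(3/M)^Kn$ tasks. By Lemma 1, w.h.p. all of them have width at most $5K(3/M)^{K-1}n^{1-1/K}$. Since $n/L\sim n^{1-1/K}/\kappa_K$, it suffices to take $M$ large. ∎

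*Proof of Theorem 3.* If $\rho<\rho_K$, then $T_K(\rho)>1$. By Theorem 2, w.h.p. $\mathrm{OPT}(D,m)>L$ for all $m\le\rho n/L$.

Now fix $\rho>\rho_K$ and $\zeta\in(0,1)$, and take $b$ from Lemma 9. Since $F(a)<\rho(1-2a)$ on $[0,b]$, condition (4) holds with some $H<1/2$. Let $m_0=\lceil(1+\zeta)\rho n/L\rceil$. Apply Proposition 8 with an accuracy smaller than both $\zeta$ and $1/2-H$. W.h.p., this gives a schedule $S$ of $W_b$ on $m_0$ processors that satisfies (6) and has makespan at most $\lfloor L/2\rfloor$.

For the tasks with $d(v)>h(v)$, let $\tau(v)=\lceil Lt_v\rceil$. This is an integer between 1 and $\lfloor L/2\rfloor$, and it increases strictly along $\prec$ by (1). For these tasks, define
$$S'(v)=\begin{cases}\max(S(v),\tau(v))&\text{if }v\in W_b,\\ \tau(v)&\text{otherwise.}\end{cases}$$
Since $W_b$ is closed under taking successors, $S'$ also increases strictly along $\prec$. Its values are at most $\lfloor L/2\rfloor$.

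If $s_v\le b$, then $\gamma_0(s_v)=0$. Hence $v\in W_b$, and $S'(v)=S(v)$ by (6). Each step of $S'$ therefore contains at most $m_0$ tasks with $s_v\le b$. Its other tasks form an antichain, so there are at most $\zeta n/L$ of them.

For the tasks with $d(v)\le h(v)$, apply the same construction to $D^R$ with
$$\tau(v)=\lfloor(h(v)-d(v))/2\rfloor+1\le\lceil L/2\rceil.$$
Inequality (6) again gives $S(v)\ge\tau(v)$ when $s_v\le b$. Reverse this second schedule in time and place it before the first one. The result has $\lceil L/2\rceil+\lfloor L/2\rfloor=L$ steps, so $m^*(D)\le m_0+\zeta n/L$. Letting $\zeta\to0$ and $\rho\to\rho_K$ concludes the proof. ∎

## 7 Evaluation of MinMin

With unit costs and identical processors, MinMin as described in [CESH19] is a greedy heuristic that may choose any ready tasks. We study two implementations.

- The *queue* version executes the first ready tasks of a first-in first-out queue. After each step, it handles the completed tasks in queue order and appends each task that becomes ready.
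- The *random* version executes a uniformly random set of ready tasks of the largest possible size.

Let $U_K(\rho)=\int_0^1\max(1,g(\alpha)/\rho)\,d\alpha$.

**Theorem 10.** *Fix $K\ge2$ and $0<\rho<g_K$, and let $m=\lceil\rho n/L\rceil$.*

1. *W.h.p., the makespan of the queue version is at least $(U_K(\rho)-o(1))L$. Moreover, $U_K(\rho)>T_K(\rho)$.*
2. *There is $\varepsilon_0>0$ such that w.h.p. the makespan of the random version is at least $(1+\varepsilon_0)L$.*

*Proof of the first item.* Tasks enter the queue in non-decreasing order of depth. Indeed, by induction, a task is appended when its deepest predecessor is handled, and its depth exceeds the depth of that predecessor by one.

The set $\{g\ge\rho\}$ is an interval $[a,a']$ with $0<a<a'<1$. Let $i=\lfloor aL\rfloor$ and $j=\lfloor a'L\rfloor$. By Lemma 1, the number $N$ of tasks with depth in $(i,j]$ is $n\int_a^{a'}g+o(n)$. The last of them runs at step $i+N/m$ or later. The task of depth $j+1$ on a longest chain runs no earlier, and $L-j-1$ tasks follow it on that chain. The makespan is thus at least
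$$i+N/m+L-j-1=(U_K(\rho)-o(1))L.$$

It remains to compare $U_K$ with $T_K$. For $0<y<1/2$,
$$U_K(\rho)\ge2y+\mathbb P(y\le A\le1-y)/\rho>2y+F(y)/\rho,$$
where the last inequality is strict because $\mu$ has full support. For the endpoints $y=1/2$ and $y=0$, we have $U_K(\rho)>\max(1,1/\rho)$, because $g$ takes values on both sides of $\rho$. Hence $U_K(\rho)>T_K(\rho)$. ∎

The second item is proved in Appendix C.

The interval $(\rho_K,g_K)$ is not empty by Proposition 4. For $\rho$ in this interval, w.h.p. the optimal makespan is exactly $L$ and both versions exceed it by a constant factor. For $K=2$ and $\rho$ close to $\rho_2$, the lower bound on this factor for the queue version is about $1.10$.

The bound is larger when $K$ is large. Take $\rho=e/(e-2)$, so that the optimum is w.h.p. equal to $L$ for every $K$. As $K\to\infty$, the variable $A$ concentrates at $1/e$, and thus
$$U_K(\rho)\to1+1/\rho=2-2/e\approx1.26 .$$
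In this limit, the queue version reaches Graham's upper bound for greedy schedules.

## 8 Conclusion

This work gives three results on random orders with unit costs and a fixed number of permutations. First, the optimal makespan is asymptotic to $T_K(\rho)L$, so the bound $\mathrm{LB}$ can stand in for the optimum on large instances. Second, $(\rho_K+o(1))n/L$ processors are necessary and sufficient to finish in exactly $L$ steps. Last, two implementations of MinMin remain a constant factor away from the optimum in an explicit range of $\rho$. Random orders thus keep discriminating between algorithms as $n$ grows, although near-optimal schedules can be computed in linear time.

We do not know whether HEFT [THW02] is asymptotically optimal on these instances. It gives priority to large upward ranks, as Proposition 7 does, but our proof starts from the middle of the DAG and needs random perturbations. Rates of convergence, non-unit costs and communication costs also remain to be studied.

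## A Exact Properties of the Constants

*Proof of Proposition 4.* Let $q(a)=Q(a,a)$. By (3), $F'=-2q$ on $(0,1/2)$. Hence $F(a)/(1-2a)$ is the mean of $q$ on $[a,1/2]$.

**First item.** Substituting $x_i=\alpha^{K\omega_i}$ in the definition of $Q$ gives
$$Q(\alpha,\beta)=g(\alpha)\,\mathbb P\big(B(\alpha^{K\omega_1},\dots,\alpha^{K\omega_K})\ge\beta\big),$$
where $\omega$ is uniform on the simplex $\{\omega_i>0,\ \sum_i\omega_i=1\}$. The probability is non-increasing in $\alpha$ and in $\beta$, and $g$ decreases on $[1/e,1)$. Thus $q$ is non-increasing on $[1/e,1/2)$, and so is its mean on $[a,1/2]$. It follows that
$$\rho_K=\max_{0\le a\le1/e}\frac{F(a)}{1-2a}.$$
Since $F(a)<1$ for $a>0$, we get $\rho_K<1/(1-2/e)=e/(e-2)$. Since $q\le g$, and $g<g_K$ except at one point, we get $\rho_K<g_K$.

As $K\to\infty$, both $A$ and $B$ tend to $1/e$ in probability, by the law of large numbers. Hence $F(a)\to1$ for each $a<1/e$, and $\liminf\rho_K\ge e/(e-2)$.

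**Second item.** For $K=2$ and $x=(\alpha e^y,\alpha e^{-y})$, one has $B^2=1-2\alpha\cosh y+\alpha^2$. Therefore $q(a)=4a\operatorname{arccosh}\frac1{2a}$. Parametrize by $2a=1/\cosh w$, with $w>0$. Integrating $F'=-2q$ gives
$$q=\frac{2w}{\cosh w},\qquad F=\tanh w-\frac w{\cosh^2w}.$$
As a function of $w$, $q$ increases from 0 and then decreases to 0.

The derivative of $2a+F/\rho$ with respect to $w$ has the sign of $q-\rho$. The maximum $T_2(\rho)$ is thus either the value 1 at $w=0$ or the value at the larger root of $q=\rho$. At that root,
$$2a+\frac Fq=\frac12\Big(\frac{\sinh w}w+\frac1{\cosh w}\Big).$$

Finally, the derivative of $F/(1-2a)$ with respect to $w$ has the sign of $(1-2a)q-F$. This last function starts at 0, has derivative $(1-2a)\,dq/dw$, and tends to $-1$. It therefore has a unique positive zero $w_0$, which lies on the decreasing branch of $q$. At $w_0$, one has $\rho_2=q$ and $2a+F/q=1$. For $\rho\le\rho_2$, the value of $2a+F/\rho$ at $w_0$ is at least 1, so the maximum is attained at the larger root. ∎

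## B Probabilistic Properties of the Rounding

*Proof of Proposition 8.* We use only three properties of the DAGs: $L\to\infty$, the profile converges weakly to $\mu$, and the width is at most $Cn/L$, where $C=4K\kappa_K+1$. By Lemma 1 and the usual subsequence argument, it suffices to treat a deterministic sequence of DAGs with these properties.

Set $\varepsilon=\zeta^2\rho/10$. We choose constants $\delta$, $\eta$ and $\lambda$, in this order and independently of the sequence, and then take $n$ large. Let $f$ be the density of the restriction of $\mu$ to $\{t\ge\gamma_0(s)\}$. The boundary of this region is $\mu$-null, so the restricted profiles converge weakly to $f\,ds\,dt$.

**Step 1: continuous time.** Take the fronts of Proposition 7 with $\delta\le\zeta/8$. Add the functions $\gamma_{-1}=\gamma_0-\delta$ and $\gamma_{J+1}=\gamma_J+\delta$. For $\theta\in[0,H+2\delta]$, define $\Gamma_\theta$ by $\Gamma_{(j+1)\delta}=\gamma_j$ and linear interpolation in $\theta$. Each $\Gamma_\theta$ is 1-Lipschitz. The speed $\nu_\theta(s)=\partial_\theta\Gamma_\theta(s)$ lies in $[0,1]$, is continuous in $s$, and does not depend on $\theta$ within each interval $(j\delta,(j+1)\delta)$.

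For $\varphi$ integrable on $[0,1/2]\times\mathbb R$, let
$$\Lambda\varphi(\theta)=\int_0^{1/2}\varphi(s,\Gamma_\theta(s))\,\nu_\theta(s)\,ds .$$
The substitution $t=\Gamma_\theta(s)$ gives $\|\Lambda\varphi\|_1\le\|\varphi\|_1$. Let $\Pi$ denote averaging over each interval $(j\delta,(j+1)\delta)$. Proposition 7 gives $\Pi\Lambda f\le\rho$, the average being zero on the two added intervals.

Fix a continuous, compactly supported $\varphi$ with $\|f-\varphi\|_1\le\varepsilon/4$, and let $\omega$ be its modulus of continuity. Neither depends on $\delta$. Within one interval, $\Gamma_\theta$ moves by at most $\delta$, so $|\Lambda\varphi-\Pi\Lambda\varphi|\le\omega(\delta)$. For $\delta$ small enough, we obtain
$$\|(\Lambda f-\rho)_+\|_1\le\|\Lambda f-\Pi\Lambda f\|_1\le\varepsilon/2+(H+1)\,\omega(\delta)\le\varepsilon. \tag{7}$$

**Step 2: the algorithm.** Let $0<\eta\le\delta/2$ and $0<\lambda<1$. Draw independent variables $\xi_0,\dots,\xi_{\lceil1/(2\lambda)\rceil}$ with the symmetric triangular density on $[-\eta\lambda/2,\eta\lambda/2]$. Let $\psi$ be the linear interpolation of the values $\psi(l\lambda)=\xi_l$. Then $\psi$ is $\eta$-Lipschitz and $|\psi|\le\eta/2$. Moreover, $\psi(s)$ and $\psi(s')$ are independent when $|s-s'|\ge2\lambda$.

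For $v\in W_b$, set
$$t'_v=(1+\eta)t_v+\psi(s_v),\qquad\theta_v=\min\{\theta:\Gamma_\theta(s_v)=t'_v\},\qquad S_0(v)=\lceil L\theta_v\rceil .$$
Since $|t'_v-t_v|\le\delta/2$, the time $\theta_v$ exists. Since the speed is at most 1,
$$\theta_v\ge t'_v-\Gamma_0(s_v)\ge t_v-\gamma_0(s_v)+\delta/2.$$
Thus $S_0$ satisfies (6) as soon as $L\delta\ge2$.

If $u\prec v$, then (1) gives $t'_v-t'_u\ge|s_v-s_u|+1/L$. Consequently,
$$\Gamma_{\theta_v}(s_u)\ge t'_v-|s_v-s_u|\ge\Gamma_{\theta_u}(s_u)+1/L .$$
Hence $\theta_v\ge\theta_u+1/L$, and $S_0(v)>S_0(u)$.

Let $Y_i$ be the number of tasks with $S_0(v)=i$. The schedule $S$ replaces each step $i$ by $\max(1,\lceil Y_i/m\rceil)$ consecutive steps. It is feasible on $m$ processors, and $S\ge S_0$, so (6) is preserved. Depths and ranks take linear time to compute, each $\theta_v$ takes constant time, and a bucket sort completes the construction. It remains to bound the number of added steps.

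**Step 3: expected load.** Let $k(s,\cdot)$ be the density of $\psi(s)$. The function $k$ is bounded and jointly continuous, because $\psi(s)$ is a convex combination of two independent variables with a continuous density, and one of the two weights is at least $1/2$.

We have $\mathbb P(\theta_v\le\theta)=\mathbb P(t'_v\le\Gamma_\theta(s_v))$. Differentiating gives $\mathbb EY_i=n\int_{(i-1)/L}^{i/L}\ell_n$, where
$$\ell_n(\theta)=\frac1n\sum_{v\in W_b}\nu_\theta(s_v)\,k\big(s_v,\ \Gamma_\theta(s_v)-(1+\eta)t_v\big)$$
on $[0,H+2\delta]$, and $\ell_n=0$ afterwards. By weak convergence, $\ell_n$ converges boundedly and almost everywhere to $\Lambda\tilde f$, where
$$\tilde f(s,y)=\int k\big(s,\ y-(1+\eta)t\big)f(s,t)\,dt .$$

The map $f\mapsto\tilde f$ is a contraction of $L^1$. On each continuous, compactly supported function, it tends to the identity as $\eta\to0$, uniformly in $\lambda$. We can thus choose $\eta$ so that $\|\tilde f-f\|_1\le\varepsilon$ for all $\lambda$. Together with (7), this gives, for large $n$,
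$$\sum_i\big(\mathbb EY_i-\rho n/L\big)_+\le n\,\|(\ell_n-\rho)_+\|_1\le3\varepsilon n. \tag{8}$$

**Step 4: fluctuations.** Partition the plane into a grid of squares of side $\lambda$. Call a square *heavy* if it contains the points of more than $\lambda^{3/2}n$ tasks. There are at most $\lambda^{-3/2}$ heavy squares, so their total area is at most $\lambda^{1/2}$. Since $\mu$ has a density, for $\lambda$ small every set of this area has measure at most $\varepsilon/2$. Only finitely many squares meet $\mathcal T$. Hence, for large $n$, at most $\varepsilon n$ tasks lie in heavy squares.

Call the other tasks of $W_b$ *light*, and let $Y'_i$ be the number of light tasks with $S_0(v)=i$. By independence, $\sum_i\operatorname{Var}Y'_i$ is at most the expected number of ordered pairs $(u,v)$ of light tasks with $S_0(u)=S_0(v)$ and $|s_u-s_v|<2\lambda$.

For such a pair, $|\theta_u-\theta_v|\le1/L$, so $|t'_u-t'_v|\le|s_u-s_v|+1/L$. It follows that
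$$|t_u-t_v|\le|s_u-s_v|+1/L\le3\lambda$$
for large $n$. Thus the point of $u$ lies in the $7\times7$ block of squares centered at the square of $v$.

By Dilworth's theorem [Dil50], the tasks can be partitioned into at most $Cn/L$ chains. Fix one chain. By (1), it meets at most two squares in each horizontal row of the grid, and it meets at most $3/\lambda$ rows. The blocks around these squares cover at most $294/\lambda$ squares, which contain at most $294\lambda^{1/2}n$ light tasks $u$. Each such $u$ shares its step with at most one task $v$ of the chain. Summing over the chains gives
$$\sum_i\operatorname{Var}Y'_i\le294\,C\lambda^{1/2}\,n^2/L .$$
For large $n$, $S_0$ has at most $(H+1)L$ steps. By the Cauchy–Schwarz inequality, for $\lambda$ small enough,
$$\sum_i\mathbb E\,|Y'_i-\mathbb EY'_i|\le\big(294\,C(H+1)\lambda^{1/2}\big)^{1/2}n\le\varepsilon n. \tag{9}$$

**Step 5: added steps.** Let $y_0=\rho n/L$. Since $\mathbb EY'_i\le\mathbb EY_i$,
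$$(Y_i-y_0)_+\le(Y_i-Y'_i)+|Y'_i-\mathbb EY'_i|+(\mathbb EY_i-y_0)_+ .$$
The bound on heavy squares, together with (8) and (9), gives $\mathbb E\sum_i(Y_i-y_0)_+\le5\varepsilon n$.

A step is split only if $Y_i>m$. It then adds at most
$$\frac{Y_i}m\le\frac{Y_i-y_0}{m-y_0}\le\frac{Y_i-y_0}{\zeta y_0}$$
steps. For large $n$, the expected makespan of $S$ is therefore at most
$$(H+2\delta)L+1+\frac{5\varepsilon L}{\zeta\rho}\le(H+\zeta)L.\qquad∎$$

## C Probabilistic Properties of Random MinMin

*Proof of the second item of Theorem 10.* We first record two properties of the DAG. Take $a,a',i,j$ as in the proof of the first item. Fix $\zeta>0$ smaller than both $1-a'$ and $\int_a^{a'}(g/\rho-1)$, and let $z=\lceil\zeta L\rceil$. W.h.p., $j+z\le L$, and more than $m(j+z-i)$ tasks have a depth in $(i,j]$. In every schedule, some task $v$ with $d(v)\le j$ is then still unexecuted after step $j+z$.

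Next, the expected number of chains is
$$\sum_{k\ge1}\binom nk(k!)^{1-K}\le\sum_{k\ge0}\Big(\frac{n^{k/K}}{k!}\Big)^K\le e^{Kn^{1/K}}.$$
By Markov's inequality and Lemma 1, there is a constant $M$ such that w.h.p. the DAG has at most $e^{ML}$ chains. We fix a DAG with both properties and consider only the random choices of the heuristic.

For $l\le L$, let $r_l\ge1$ be the number of ready tasks at step $l$, and let $p_l=(1-m/r_l)_+$. Given the past, $p_l$ is the probability that a given ready task is postponed at step $l$. Set $\Sigma=p_1+\dots+p_L$.

For a chain $\mathcal C$, let $Z_{\mathcal C}$ count the steps $l\le L$ at which a task of $\mathcal C$ is ready but postponed. At most one task of $\mathcal C$ is ready at a time, so step $l$ contributes with conditional probability at most $p_l$. Conditioning step by step gives, for $y>0$,
$$\mathbb E\exp\big(yZ_{\mathcal C}-(e^y-1)\Sigma\big)\le1 .$$
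By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, all chains satisfy
$$yZ_{\mathcal C}\le(e^y-1)\Sigma+(M+1)L. \tag{10}$$

Start from the late task $v$ and repeatedly move to a predecessor that was executed last, until a source is reached. This produces a chain $\mathcal C$ with at most $j$ tasks. One of its tasks is ready at each of the first $j+z$ steps, so $Z_{\mathcal C}\ge z\ge\zeta L$. With $y=(M+2)/\zeta$, inequality (10) yields $\Sigma\ge L/(e^y-1)$.

Finally, fix a longest chain, and let $Z$ count the steps $l\le L$ at which none of its tasks is executed. This chain is unfinished at the start of each of these $L$ steps, and only its first unexecuted task can run. Step $l$ therefore contributes to $Z$ with conditional probability at least $p_l$. It follows that
$$\mathbb E\exp\big(-Z+(1-1/e)\Sigma\big)\le1 .$$
Thus w.h.p. $Z\ge(1-1/e)\Sigma-\sqrt L$. After $L$ steps, $Z$ tasks of the longest chain remain, so the makespan is at least $L+Z$. The claim holds with $\varepsilon_0=1/(2(e^y-1))$. ∎
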